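# Sharp Limits on the Smallest Coefficient in Integer Equivalent Aggregation of the Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babayev, Glover and Ryan solve the integer knapsack problem by combining its objective and constraint, with two integer multipliers, into one equivalent equation with positive coefficients. Their running time is governed by the smallest coefficient of that equation. We determine how far any choice of the two multipliers can reduce it. If all weights and profits are at most Δ ≥ 3, a smallest coefficient of at most Δ(Δ+1)/2 can be obtained in polynomial time. For every even Δ ≥ 4 there is a problem that requires Δ(Δ−1)/2. For every fixed ε > 0, approximating the best value for a given problem within a factor $\Delta^{2-\varepsilon}$ is NP-hard. If the optimal knapsack value is supplied, a factor 2Δ is attainable, relative to multipliers valid up to the linear programming bound. A factor $\Delta^{1-\varepsilon}$ remains $\Sigma_2^p$-hard even then.

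---

We study the integer knapsack problem in equality form,

$$\text{maximize } c(x)=\sum_{j\in N}c_jx_j\quad\text{subject to}\quad a(x)=\sum_{j\in N}a_jx_j=b,\quad x_j\ge0\text{ integer},\tag{1}$$

where $N=\{0,1,\dots,n\}$ and $x_0$ is the slack variable, with $(a_0,c_0)=(1,0)$. The weights $a_j$ and the capacity $b$ are positive integers. The profits $c_j$ are nonnegative integers, not all zero. Let Δ be the largest weight or profit, and let item 1 have the largest ratio $R=c_1/a_1$. Write $z^*$ for the optimal value and $L=Rb-z^*$ for the integrality gap. All solutions below are nonnegative and integer.

A value $z$ is attainable when the system

$$c(x)=z,\qquad a(x)=b\tag{2}$$

is consistent. By *multipliers* we mean relatively prime integers $v,w$ for which all the numbers $\alpha_j=vc_j+wa_j$, $j\in N$, are positive. They give the aggregated equation

$$\alpha(x)=\sum_{j\in N}\alpha_jx_j=vz+wb.\tag{3}$$

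The multipliers are *exact at* $z$ if Eq. 3 and system (2) have the same solutions. They are *valid* if they are exact at every integer $z$ with $z^*\le z\le Rb$.

Babayev, Glover and Ryan [2] lower $z$ from an upper bound $\bar c\le Rb$ until Eq. 3 becomes consistent. Each test is a lookup in a table with $\alpha_{\min}=\min_j\alpha_j$ entries, which they build in $O(\min(n\alpha_{\min},\,n+\alpha_{\min}^2))$ operations. Their Procedures M1 and M2 therefore seek small coefficients. The limit of all such procedures is

$$\mu=\min\{\alpha_{\min}:(v,w)\text{ valid}\}.$$

We ask how large μ can be and how closely it can be approached.

Aggregation goes back to Mathews [11], and many constructions of multipliers are known [3, 6, 7, 19]. Veselov and Shevchenko [18] showed that aggregating many equations can force exponentially large coefficients, and further lower bounds appear in [13, 17]. The consistency test has also been studied. Klein [9] related its complexity in terms of $\alpha_{\min}$ to (min,+)-convolution, which now has truly subquadratic algorithms for polynomially bounded integers [1]. The related Frobenius problem is $\Sigma_2^p$-complete [12, 15]. We know of no earlier sharp bound on μ, and of no earlier hardness result for choosing the multipliers.

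Section 1 shows that the conditions imposed in [2] lead to $\alpha_{\min}=\Delta^2$ in the worst case, and gives a procedure that guarantees $\Delta(\Delta+1)/2$ for $\Delta\ge3$. Section 2 constructs problems with $\mu=\Delta(\Delta-1)/2$ for even $\Delta\ge4$. Asymptotically, the worst case can thus be improved by a factor of two and no more. Section 3 determines the best approximation exponent for μ. It is 2 in polynomial time unless P = NP, and it is 1 with an NP oracle unless the polynomial hierarchy collapses. Section 4 discusses the scope of the results.

The lower bounds do not depend on taking $Rb$ as the upper end of the range. Apart from a lower order term in Section 2, each uses exactness at a single value, $z^*$ or $z^*+1$.

## 1. Defining Multipliers with a Guaranteed Smallest Coefficient

### Spurious Solutions

Since $v$ and $w$ are relatively prime, $x$ solves Eq. 3 if and only if

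$$a(x)=b-tv,\qquad c(x)=z+tw\tag{4}$$

for some integer $t$. Call $x$ *spurious* if $t\ne0$. Exactness at $z$ means that there is no spurious solution.

Define the *loss* of item $j$ as $\ell_j=Ra_j-c_j\ge0$, and put $\ell(x)=\sum_j\ell_jx_j$ and $\theta=w+vR$. Then

$$\alpha_0=w,\qquad\alpha_1=\theta a_1,\qquad\alpha_j=\theta a_j-v\ell_j.\tag{5}$$

In particular, $v<0$ and $\theta>0$ make every coefficient positive. Eq. 4 gives

$$\ell(x)=Rb-z-t\theta.\tag{6}$$

If $v<-b$, every spurious solution has $t\ge1$, because $a(x)\ge0$.

A common divisor of the $\alpha_j$ divides $w$, is prime to $v$, and hence divides every $c_j$. So Eq. 3 cannot be divided through when the profits have greatest common divisor 1. This is the case in all the problems for which we prove μ to be large.

### Multipliers Determined by the Integrality Gap

The procedures of [2] enforce $v<0$, $w>\bar c$ and $\theta>L$. The next lemma meets these conditions with the least possible $\alpha_1$. Let $\gamma=\gcd(a_1,c_1)$.

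**Lemma 1.** *For every positive multiple $A$ of γ, multipliers with $v<-b$ and $\alpha_1=A$ can be found in polynomial time. They are valid if $A>a_1L$. In particular, $\mu\le a_1L+\gamma$.*

*Proof.* Put $(a',c')=(a_1,c_1)/\gamma$ and $q=A/\gamma$. Choose integers $r,s$ with $sa'-rc'=1$. Set

$$(-v,w)=q(r,s)+k(a',c'),$$

where $k\equiv1\pmod q$ is large enough that $v<-b$. The vectors $(r,s)$ and $(a',c')$ form a basis of $\mathbb Z^2$, so $\gcd(v,w)=\gcd(q,k)=1$. Also $\alpha_1=\gamma q=A$.

If $A>a_1L$, then $\theta>L$. For $z\ge z^*$ and $t\ge1$, Eq. 6 would give $\ell(x)<0$, so there is no spurious solution. Finally, $a_1L=c_1b-a_1z^*$ is a multiple of γ. ∎

Using item 1 alone shows that $a_1L\le c_1(a_1-1)$, so Lemma 1 gives $\alpha_1\le\Delta^2$. Under the conditions of [2] this cannot be improved. For the single item $(\Delta,\Delta)$ and $b=\Delta^2+\Delta-1$, they force $w>\Delta^2$ and $\theta\ge\Delta$, whence $\alpha_{\min}\ge\Delta^2$.

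### Multipliers Determined by the Capacity

To do better, we bound the gain from letting $x_1$ become negative, as in Gomory's group relaxation [8]. Put $X=\lfloor b/\Delta\rfloor+1$.

**Lemma 2.** *Let $y$ be an integer vector with $y_j\ge0$ for $j\ne1$ and $a(y)\le b-1$. Then*

$$c(y)\le z^*+\max(0,\;R(a_1-X-1)).$$

*Proof.* List the items of $y$ other than item 1, with multiplicity. A nonempty sublist whose weight is divisible by $a_1$ can be replaced by copies of item 1 without changing $a(y)$ or decreasing $c(y)$. We may therefore assume that the partial sums $0=s_0<s_1<\dots<s_p$ of the listed weights are distinct modulo $a_1$.

If $s_p\le b$, the listed items fit in the knapsack together with $\lfloor(b-s_p)/a_1\rfloor\ge y_1$ copies of item 1. Then $c(y)\le z^*$.

Otherwise $p\ge X$, and $s_0,\dots,s_{X-1}$ are at most $b$. The $X$ remainders $(b-s_i)\bmod a_1$, $0\le i<X$, are distinct. So for some such $i$ the remainder σ is at most $a_1-X$. Complete the first $i$ listed items to a solution of (1) with copies of item 1 and σ units of slack. This gives

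$$z^*\ge Rb-\ell(y)-R(a_1-X).$$

Since $c(y)\le R(b-1)-\ell(y)$, the lemma follows. ∎

**Procedure M3.**

*Step 1.* Set $q:=1+\max(0,\lfloor R(a_1-X-1)\rfloor)$, $U_0:=\lfloor Rb\rfloor+1$ and $U_1:=a_1q+c_1$.

*Step 2.* If $U_0\le U_1$, return $w:=U_0$ and $v:=bU_0+1$.

*Step 3.* Otherwise set $M:=(b+2)U_1$, and return $w:=q+Mc_1$ and $v:=1-Ma_1$.

**Theorem 1.** *For $\Delta\ge3$, Procedure M3 returns valid multipliers with $\alpha_{\min}\le\Delta(\Delta+1)/2$ in polynomial time.*

*Proof.* The pair in Step 2 is positive and relatively prime, with $\alpha_0=U_0$. In Eq. 4, $t\ge1$ gives $a(x)<0$, while $t\le-1$ and $z\le Rb$ give $c(x)<0$. Hence this pair is valid.

In Step 3 we have $\alpha_1=U_1$ and $v<-b$. A common divisor of $v$ and $w$ divides $U_1$, and $v\equiv1\pmod{U_1}$, so the pair is relatively prime. Suppose $x$ is spurious at some $z\ge z^*$, so that $t\ge1$. Subtract $tM$ from $x_1$ to obtain $y$. Then $a(y)=b-t\le b-1$ and $c(y)=z+tq\ge z^*+q$, contrary to Lemma 2.

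It remains to bound $\min(U_0,U_1)$. If $a_1\le X$, then $U_1=a_1+c_1\le2\Delta\le\Delta(\Delta+1)/2$. Otherwise, using $b\le X\Delta-1$,

$$U_1\le a_1+\Delta(a_1-X),\qquad U_0\le\frac{\Delta(X\Delta-1)}{a_1}+1\le\frac{\Delta^2X}{a_1}.$$

Consequently

$$\min(U_0,U_1)\le\frac{a_1U_0+\Delta U_1}{a_1+\Delta}\le\frac{a_1\Delta(\Delta+1)}{a_1+\Delta}\le\frac{\Delta(\Delta+1)}2.\qquad∎$$

When $b\ge\Delta^2$, the procedure gives $\alpha_{\min}\le2\Delta$. Problems that force a quadratic coefficient must therefore have smaller capacity.

## 2. Knapsack Problems That Force a Quadratic Coefficient

For $k\ge1$, define the problem $\mathrm{KNP}_k$ by the capacity $b=2k^2+3k$ and the following pairs (weight, profit):

$$(2k+2,\,2k+2),\qquad(2k+1,\,2k+1),\qquad(k+p,\,p)\quad(p=1,\dots,k).$$

Here $\Delta=2k+2$ and $R=1$. The first two items have loss 0, the slack has loss 1, and the remaining *small* items have loss $k$.

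**Theorem 2.** *For $\mathrm{KNP}_k$:*

*(i) $\mu=\Delta(\Delta-1)/2$;*

*(ii) all multipliers exact at $z^*$ have $\alpha_{\min}>\Delta(\Delta-2)/2$;*

*(iii) all multipliers exact at $z^*+1$ have $\alpha_{\min}>\Delta(\Delta-2)/4$.*

Part (iii) applies even if the aggregated equation is used only to show that the optimum cannot be exceeded.

*Proof.* The values obtainable from the first two items form the semigroup

$$T=\bigcup_{i\ge0}\{i(2k+1),\dots,i(2k+2)\}.$$

Its largest gap is $F=4k^2+2k-1$. By Sylvester's symmetry theorem for two generators (see [14]), exactly one of $s$ and $F-s$ belongs to $T$, for every integer $s$.

The number $2k^2+2k=b-k$ lies in $T$, and the next element of $T$ is $(k+1)(2k+1)=b+1$. A solution of value greater than $b-k$ has loss less than $k$, so it uses no small item and its value lies in $T$. This is impossible. Hence

$$z^*=2k^2+2k,\qquad F=2z^*-(2k+1).$$

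For any multipliers, $\theta=w+v$ is a positive integer. The coefficients are $w$, $(2k+1)\theta$, $(2k+2)\theta$ and $kw+p\theta$. Thus

$$\alpha_{\min}=\min(w,\;(2k+1)\theta).\tag{7}$$

By Eqs. 4 and 6, a spurious solution at $z$ is precisely a vector with value $z+tw$ and loss $b-z-t\theta$ for some $t\ne0$. Slack can supply any additional integer loss. So, for integers $s$ and λ, a vector with value $s$ and loss λ exists in each of these cases:

- (a) $s\in T$ and $\lambda\ge0$;
- (b) $s-1\in T$ and $\lambda\ge k$;
- (c) $s\ge0$ and $\lambda\ge2k$.

In case (c), at most two small items supply the remainder of $s$ modulo $2k+1$.

*Parts (i) and (ii).* Suppose the multipliers are exact at $z^*$. If $\theta\le k$, then (a) with $t=\pm1$ shows that neither $z^*+w$ nor $z^*-w$ lies in $T$. By symmetry, $T$ contains $F-z^*-w$ and $F-z^*+w$. It therefore contains their sum $F-(2k+1)$, which contradicts $2k+1\in T$. Thus $\theta\ge k+1$.

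Now (c) with $t=-1$ gives $w>z^*$. Since $(2k+1)\theta\ge b+1$ and $z^*=\Delta(\Delta-2)/2$, Eq. 7 proves (ii).

If $z^*<w\le b$, then (a) with $s=0$ and $t=-1$ gives a spurious solution at $z=w$. Valid multipliers therefore have $\alpha_{\min}\ge b+1=\Delta(\Delta-1)/2$. The pair $w=b+1$, $v=bw+1$ is valid, as in the proof of Theorem 1, and attains this bound. This proves (i).

*Part (iii).* Suppose the multipliers are exact at $z^*+1$. If $\theta\le k-1$, then (a) with $t=1$ gives $z^*+1+w\notin T$. By symmetry $z^*-w-(2k+2)\in T$, so $z^*-w\in T$. But then (b) gives a spurious solution with $t=-1$. Thus $\theta\ge k$.

For $t=-2$ the required loss is $k-1+2\theta\ge2k$, so (c) forces $2w>z^*+1$. Eq. 7 gives $\alpha_{\min}>k^2+k=\Delta(\Delta-2)/4$. ∎

**Example.** For $k=2$ the problem is

$$\text{maximize }6x_1+5x_2+x_3+2x_4\quad\text{subject to}\quad x_0+6x_1+5x_2+3x_3+4x_4=14.$$

The multipliers $(v,w)=(-11,15)$ give

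$$15x_0+24x_1+20x_2+34x_3+38x_4=210-11z.$$

The right hand sides 56 and 67, for $z=14$ and $z=13$, are not representable. For $z=12$, the three representations

$$78=15+15+24+24=20+24+34=20+20+38$$

are the three optimal solutions. By Theorem 2, no valid multipliers produce a coefficient below 15.

## 3. Complexity of Approaching the Best Multipliers

Theorems 1 and 2 leave open whether a procedure can do well on those problems for which μ is small. The answer depends on whether $z^*$ is known.

### The First Case: Unknown Optimal Value

Since $\mu\ge1$, Procedure M3 is always within a factor $\Delta^2$ of the best. The exponent cannot be lowered in polynomial time unless P = NP.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish problems with $\mu\le\Delta^\varepsilon$ from problems in which all multipliers exact at $z^*$ have $\alpha_{\min}\ge\Delta^{2-\varepsilon}$.*

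*Proof.* It is NP-complete to decide whether a positive integer τ is a nonnegative integer combination of given positive integers $p_4,\dots,p_n\le\tau$ [10]. Fix an integer $K\ge17/\varepsilon$. Let $P$ be the least power of 2 exceeding τ, and put

$$M=P^K,\qquad p_2=P+1,\qquad B=\tau+M/2,\qquad b=B(M-1)+\tau.$$

The items are

$$(a_1,c_1)=P(M-1,M),\qquad(a_3,c_3)=(2,1),\qquad(a_j,c_j)=p_j(M,M+1)\quad(j=2,4,\dots,n).$$

Then $R=M/(M-1)$ and $M\le\Delta\le2PM$. Call all items except 0 and 3 *large*. For a vector $x$, write $y=Px_1$ and $s=p_2x_2+\sum_{j\ge4}p_jx_j$. Its large items have total weight $(y+s)(M-1)+s$ and total loss $s/(M-1)$.

Suppose τ is representable. Then $s=\tau$ and $y=M/2$ fill the knapsack exactly, so $a_1L\le P\tau$. Since $\gamma=P$, Lemma 1 gives $\mu\le P(\tau+1)\le P^2\le\Delta^\varepsilon$.

For the rest of the proof, suppose τ is not representable, and let $(v,w)$ be exact at $z^*$.

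*The optimal solution.* No feasible vector has $y+s>B$, because $M-1>\tau$. If $y+s=B$, then $s\le\tau$ and $s\equiv\tau\pmod P$. This forces $s=\tau$ and $x_2=0$, which is impossible. So the large items weigh at most $(B-1)M=b-M/2$.

An optimal solution $x^*$ has $x_0^*\le1$, since two units of slack could be replaced by item 3. Therefore $x_3^*\ge M/4$, and $\ell_3>1$ gives

$$L\ge M/4.\tag{8}$$

Also $x_3^*<a_1<PM$, since one copy of item 1 is lighter and more valuable than $a_1$ copies of item 3. Taking $x_1=M/(2P)$ shows that $z^*\ge M^2/2$. The large items of $x^*$ thus have value at least $M^2/2-PM\ge M^2/4$, and there are at least $M/(8P)$ of them.

*The bound on $w$.* We use an exchange of subvectors of the kind found in [8, 9, 17]. List the large items of $x^*$. Take any initial segment of the list, together with between 0 and $M/4$ copies of item 3. Every large profit is at least $M$, so this gives more than $M^2/(32P)$ subvectors of $x^*$ with distinct values.

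Suppose two of them, $x'$ and $x''$, have values congruent modulo $w$. Then $\alpha(x')-\alpha(x'')=mw$ for an integer $m$, and we may assume $m\ge0$. Adding $m$ units of slack to $x^*-x'+x''$ gives a solution of Eq. 3 at $z^*$ whose value is not $z^*$. This contradicts exactness, so

$$w>M^2/(32P).\tag{9}$$

*The bound on θ.* Put $t=128P^3$. By (9), $tw>4P^2M^2\ge c_1c_2$. Since $c_1$ is a power of 2 and $c_2$ is odd, we can write

$$z^*+tw=c_1x_1+c_2x_2,\qquad x_1\ge0,\quad0\le x_2<c_1.$$

The integer $x_0=b-tv-a_1x_1-a_2x_2$ must be negative, since otherwise these three variables give a spurious solution. Now $Rx_0=L-t\theta-\ell_2x_2$, and

$$\ell_2x_2\le\frac{(P+1)PM}{M-1}\le4P^2\le M/8.$$

Together with (8), this yields

$$\theta>M/(1024P^3).\tag{10}$$

*The smallest coefficient.* If $v\ge0$, every coefficient is at least $w$. If $v<0$, then $\alpha_3=w+(w+v)>w+\theta>w$, and Eq. 5 gives $\alpha_j\ge\theta M$ for every large item. In both cases (9) and (10) imply

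$$\alpha_{\min}>\frac{M^2}{1024P^3}\ge P^{2K-13}.$$

Since $\Delta\le P^{K+2}$, this is at least $\Delta^{2-17/(K+2)}\ge\Delta^{2-\varepsilon}$. ∎

### The Second Case: Known Optimal Value

When $z^*$ is available, the conditions of [2] give a better ratio.

**Theorem 4.** *Given $z^*$, Lemma 1 with $A=a_1L+\gamma$ produces, in polynomial time, valid multipliers with $\alpha_{\min}<\Delta(\mu+1)\le2\Delta\mu$.*

*Proof.* Take valid multipliers $(v,w)$ and an index $j$ with $\alpha_j=\mu$. Put $h=\gcd(v,\mu)$ and $\sigma=b\bmod h$. The integers $z$ satisfying

$$vz+w(b-\sigma)\equiv0\pmod\mu$$

form a residue class modulo $\mu/h$. The left side is nonnegative for $0\le z\le R(b-\sigma)$, since it is nonnegative at both endpoints. For every $z$ of the class in this range, Eq. 3 can therefore be solved with σ units of slack and copies of item $j$.

Validity excludes such a $z$ above $z^*$. Hence $R(b-\sigma)-z^*<\mu/h$, and so $L<R(h-1)+\mu/h$. Using $\gamma\le c_1$ and $1\le h\le\mu$,

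$$a_1L+\gamma<c_1h+a_1\mu/h\le\Delta(h+\mu/h)\le\Delta(\mu+1).\qquad∎$$

We now show that the exponent 1 in this ratio is optimal. Deciding the truth of a sentence $\Phi=\exists\xi\,\forall\eta\,\varphi(\xi,\eta)$, with φ a Boolean formula, is $\Sigma_2^p$-complete. We pass from Φ to a family of sets, from sets to divisors, and from divisors to multipliers. Fix a rational $\delta\in(0,1/4]$.

The first step is Umans's encoding of assignments by paths in a tree [16] (see also [5, Section 3]). We include a proof with the densities needed here.

**Lemma 3.** *From Φ one can construct in polynomial time an integer $m\ge1$ and a nondeterministic circuit accepting a family $\mathcal B$ of subsets of $\{1,\dots,m\}$, each of size at most $(1-\delta)m$, such that:*

*(i) if Φ is true, some set $Z_0$ of size at most $\delta m$ is contained in no member of $\mathcal B$;*

*(ii) if Φ is false, $\mathcal B$ contains every set of size at most $(1-\delta)m$.*

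*Proof.* Let ξ have $k\ge1$ bits, and let $p$ be the least prime at least $8k^2/\delta^2$. The ground set is $\mathbb F_p^3$, so $m=p^3$. Fix $I\subset\mathbb F_p$ whose density ρ lies in $[\delta/(2k),\delta/k]$.

For each nonempty binary string σ of length at most $k$, let $f_\sigma$ be the monic polynomial of degree $|\sigma|$ whose other coefficients are the bits of σ. Define

$$\Omega_\sigma=\{(u,\lambda,\nu)\in\mathbb F_p^3:\lambda f_\sigma(u)+\nu\in I\}.$$

Each $\Omega_\sigma$ has density ρ. Two of the polynomials agree at no more than $k$ points $u$. At any other $u$, their two expressions $\lambda f_\sigma(u)+\nu$ are independent and uniform for random $\lambda,\nu$. Thus two of the sets intersect in density at most $\rho^2+k\rho/p$.

Take any $J=\lceil4k/\delta^2\rceil$ distinct strings, and apply Chebyshev's inequality to the number of their sets containing a random point. The uncovered fraction is at most

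$$\frac1{J\rho}+\frac k{p\rho}\le\frac\delta2+\frac\delta4<\delta.$$

So a set $Z$ of size at most $(1-\delta)m$ contains $\Omega_\sigma$ for fewer than $J$ strings σ.

Let $Z_\xi$ be the union of $\Omega_\sigma$ over the nonempty prefixes σ of ξ. Then $|Z_\xi|\le\delta m$. For $Z$ as above, all ξ with $Z_\xi\subseteq Z$ can be listed in polynomial time by extending prefixes one bit at a time.

Put $Z$ in $\mathcal B$ if $|Z|\le(1-\delta)m$ and every listed ξ has an η making $\varphi(\xi,\eta)$ false. This is an NP condition, and (ii) is immediate. For (i), take $Z_0=Z_\xi$ for a ξ that witnesses Φ. ∎

**Lemma 4.** *From Φ one can construct in polynomial time positive integers $H,Q,g$ and $d_2,\dots,d_n<g$, with $4\le Q\le g$ and $3g+2\le Q^{1+\delta}$, having the following properties. Write $d(x)=\sum_{j\ge2}d_jx_j$, and let $Y$ be the set of nonnegative numbers $g-d(x)$ with $x$ nonnegative and integer. Then $0\notin Y$, and:*

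*(i) if Φ is true, some positive integer $q_0\le Q^{3\delta}/3$ divides no element of $Y$;*

*(ii) if Φ is false, $Hq\in Y$ for every positive integer $q\le Q^{1-2\delta}$.*

*Proof.* Apply Lemma 3. Let $\kappa\ge10$ be an integer, to be fixed below, such that $2^\kappa$ exceeds the first $m$ odd primes. Let $P_i$ be the least power of the $i$th odd prime that is at least $2^\kappa$, so that $P_i<2^{2\kappa}$. Put

$$Q=\prod_{i=1}^mP_i,\qquad Z(y)=\{i:P_i\text{ divides }y\}.$$

A product of at most $\delta m$ of the $P_i$ is at most $Q^{2\delta}$, with strict inequality if there are fewer than $\delta m$ factors. Applying this to the complement of $Z(q)$ gives

$$|Z(q)|\le(1-\delta)m\qquad\text{for }1\le q\le Q^{1-2\delta}.\tag{11}$$

*A linear system.* The usual encoding of gates turns the circuit into a system of linear equations of polynomial size, with entries of absolute value at most 2. All its $V$ variables are forced to be 0 or 1. Among them are $\zeta_1,\dots,\zeta_m$, whose feasible values are exactly the indicator vectors of the members of $\mathcal B$.

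Put $F_i=\lfloor(P_i-2)/(8\kappa)\rfloor$, so that $F_i\ge P_i/(12\kappa)$. Let $E_i$ consist of 0, $F_i$ and the powers $1,2,4,\dots$ not exceeding $F_i$. Every sum of $8\kappa$ elements of $E_i$ is at most $P_i-2$. Every integer in $[0,P_i/2]$ is such a sum, using at most $6\kappa$ copies of $F_i$, at most $2\kappa$ powers of 2, and zeros.

For each $i$ and each sign $s=\pm1$, add variables $f_{is}$ and $x_{ise}$ $(e\in E_i)$, with the equations

$$\zeta_i+f_{i,1}+f_{i,-1}=1,\qquad\sum_{e\in E_i}x_{ise}=8\kappa f_{is}.$$

Also add three variables $x_+,x_-,x_\circ$ that occur in no equation. Rename all the variables $x_2,\dots,x_n$, and let $|x|$ be their sum. The resulting system has entries of absolute value at most $8\kappa$, and its number $r$ of equations does not depend on κ.

Define the linear forms

$$y_i=\sum_{s=\pm1}s\Big(f_{is}+\sum_{e\in E_i}e\,x_{ise}\Big),\qquad\omega(x)=\sum_{i=1}^m\frac Q{P_i}y_i+Q(x_+-x_-).$$

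The coefficients $\omega_j$ of ω satisfy $|\omega_j|\le Q$. Put $K=V+m(8\kappa+2)+1$. The system has two properties.

(A) *Every solution has $Z(\omega(x))\in\mathcal B$.* Indeed, $y_i=0$ if $\zeta_i=1$, and $1\le|y_i|\le P_i-1$ otherwise.

(B) *If $1\le q\le Q$ and $Z(q)\in\mathcal B$, some solution has $\omega(x)=q$ and $|x|=K$.* Let ζ indicate $Z(q)$. Choose $y_i$ with $|y_i|<P_i/2$ and $(Q/P_i)y_i\equiv q\pmod{P_i}$. These values can be realized, by the choice of $E_i$. The difference $q-\sum_i(Q/P_i)y_i$ is a multiple of $Q$ of absolute value at most $(m+1)Q$, and is supplied by $x_+$ or $x_-$. Finally, $x_\circ$ raises $|x|$ to $K$.

*Packing the system.* Let $D$ be the least power of 2 exceeding $8\kappa(K+1)$, and put $H=D^r$. Add the equations with weights $1,D,\dots,D^{r-1}$ to obtain $\chi(x)=\chi_0$. Its coefficients $\chi_j$ and its right side have absolute value less than $H$.

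If $|x|\le K$, the residual of each equation has absolute value less than $D$. For such $x$, the congruence $\chi(x)\equiv\chi_0\pmod H$ therefore holds if and only if $x$ solves the system. Set

$$W=(2K+4)HQ,\qquad d_j=W-H\omega_j+\chi_j,\qquad g=KW+\chi_0.$$

Then $|d_j-W|<2HQ$, so $0<d_j<g$. Also $Q\le g\le5K^2HQ$.

Since $\log(K^2H)=O(r\log(K\kappa))$, we can fix κ, polynomially bounded in the length of Φ, so that $20K^2H\le2^{\delta\kappa}\le Q^\delta$. This gives $3g+2\le Q^{1+\delta}$.

*The set $Y$.* Any $K+1$ of the $d_j$, with repetition, sum to more than $KW+2HQ>g$. Every $y\in Y$ thus has the form

$$y=(K-|x|)W+H\omega(x)+\chi_0-\chi(x),\qquad|x|\le K.\tag{12}$$

If $H$ divides $y$, then $x$ solves the system and $y\equiv H\omega(x)\pmod Q$. As $H$ is prime to $Q$, property (A) gives $Z(y)\in\mathcal B$. In particular, $0\notin Y$.

If Φ is true, it follows that $q_0=H\prod_{i\in Z_0}P_i$ divides no element of $Y$. Moreover $q_0\le HQ^{2\delta}\le Q^{3\delta}/3$. If Φ is false, then (11), property (B) and Eq. 12 give (ii). ∎

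**Theorem 5.** *For every fixed $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish problems with $\mu\le\Delta^\varepsilon$ from problems in which all multipliers exact at $z^*+1$ have $\alpha_{\min}\ge\Delta^{1-\varepsilon}$. This holds even if $c_j=a_j-1$ for all $j$, $z^*+1=\lfloor Rb\rfloor$, and an optimal solution is supplied.*

*Proof.* Apply Lemma 4 with $\delta\le\varepsilon/3$. Set

$$\Delta=a_1=3g+2,\qquad a_j=\Delta-3d_j\quad(j\ge2),\qquad c_j=a_j-1,\qquad b=\Delta^2+2.$$

The solution $x_1=\Delta$, $x_0=2$ has value $z_0=\Delta(\Delta-1)$, and $Rb=z_0+2-2/\Delta$. Since $\Delta\ell_j=\Delta-a_j$, Eq. 6 becomes

$$3d(x)+(3g+1)x_0=\begin{cases}3g-t\alpha_1,&z=z_0+1,\\6g+2-t\alpha_1,&z=z_0.\end{cases}\tag{13}$$

A solution of (1) with value $z_0+1$ would have $t=0$, $x_0=0$ and $d(x)=g$, contrary to $0\notin Y$. Hence $z^*=z_0$.

Suppose Φ is true. Since $\gamma=1$, Lemma 1 provides multipliers with $\alpha_1=3q_0$ and $v<-b$. A spurious solution must have $t\ge1$. At $z^*+1$, Eq. 13 gives $x_0=0$ and $tq_0=g-d(x)\in Y$, which is impossible. At $z^*$, it gives both $x_0\le1$ and $x_0\equiv2\pmod3$, also impossible. The multipliers are valid, and $\mu\le3q_0\le Q^{3\delta}\le\Delta^\varepsilon$.

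Suppose Φ is false, and consider any multipliers with $\alpha_{\min}\le Q^{1-2\delta}$. We show that Eq. 3 is consistent at $z^*+1$. With $u=-(v+w)$, its coefficients and right side are

$$\alpha_j=\alpha_1+u(\Delta-a_j),\qquad\beta=(\Delta+1)\alpha_1+3ug.$$

If $u\ge0$, then $\alpha_{\min}=\alpha_1$. By Lemma 4(ii), there are $x_2,\dots,x_n$ with $d(x)=g-H\alpha_1$. Their sum is at most $g<\Delta$. Take $x_0=0$, and choose $x_1\ge0$ so that the total number of items is $\Delta+1+3Hu$. Then

$$\alpha(x)=(\Delta+1+3Hu)\alpha_1+3u(g-H\alpha_1)=\beta.$$

If $u<0$, the smallest coefficient is $\alpha_0\le\Delta$ and the largest is $\alpha_1$. Thus

$$\beta=\Delta\alpha_1+\alpha_0-u>\alpha_0\alpha_1.$$

A common divisor of the profits divides $3g+1$ and every $3d_j$. By Lemma 4(ii), both $g-H$ and $g-2H$ are sums of the $d_j$, so this divisor also divides $3g$ and equals 1. The $\alpha_j$ therefore have greatest common divisor 1. Every residue modulo $\alpha_0$ is then attained by a sum of fewer than $\alpha_0$ coefficients, and such a sum is less than β. Adding copies of $\alpha_0$ represents β.

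Exactness at $z^*+1$ thus requires

$$\alpha_{\min}>Q^{1-2\delta}\ge\Delta^{(1-2\delta)/(1+\delta)}\ge\Delta^{1-3\delta}\ge\Delta^{1-\varepsilon}.\qquad∎$$

**Corollary.** *Given problem (1) and an integer $U$, deciding whether $\mu\le U$ is $\Sigma_2^p$-complete.*

*Proof.* Hardness follows from Theorem 5. Validity is a coNP property: a violation is certified by a spurious solution at some $z$ with $z^*\le z\le Rb$, once $z^*$ is known. The value $z^*$ can be guessed together with a solution attaining it, and its optimality is also a coNP property. It remains to show that some valid pair with $\alpha_{\min}=\mu$ has polynomial length. Choose such a pair with $|v|$ least, and let $\alpha_j=\mu$.

Suppose $v>0$, so that $w=\mu$. If $v>b+w$, consider $(v-w,w)$. A spurious solution for this pair has $t\le-1$, and adding $|t|w$ units of slack makes it spurious for $(v,w)$. So the new pair is valid, a contradiction.

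Suppose $v<0$. If $\ell_j>0$, then $\ell_j\ge1/a_1$, and Eq. 5 gives $|v|\le\mu\Delta$. If $\ell_j=0$ and $|v|>b+\mu a_j$, consider $(v+\mu a_j,\;w-\mu c_j)$. This pair has the same θ and the same $\alpha_j$. It is relatively prime, because a common divisor divides μ and hence divides $v$ and $w$. A spurious solution for it has $t\ge1$, and adding $t\mu$ copies of item $j$ makes it spurious for $(v,w)$. Again the new pair is valid, a contradiction.

Thus $|v|\le b+\mu\Delta$ and $w\le\mu+|v|\Delta$, where $\mu\le\Delta^2$. ∎

## 4. Concluding Remarks

For even $\Delta\ge4$, the largest value of μ over all problems with data at most Δ lies between $\binom\Delta2$ and $\binom{\Delta+1}2$. The multiplier conditions of [2] therefore have the right worst-case order, and their constant can be halved. Every version of the consistency approach that stores the full residue table needs $\Omega(\Delta^2)$ time and space on $\mathrm{KNP}_k$, whichever multipliers it uses. By comparison, the randomized algorithm of Bringmann and Cassis [4] solves problem (1) in $\tilde O(n+\Delta^{3/2})$ time.

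For an individual problem, finding the best multipliers is harder than solving the knapsack problem, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. With an integer programming oracle one can come within a factor 2Δ of μ in polynomial time. Under the same assumption, one cannot guarantee a factor $\Delta^{1-\varepsilon}$.

These are worst-case statements, and they are consistent with the small coefficients observed on random problems in [2]. Procedure M3 need not improve on M1 or M2 for a particular problem. The lower bounds concern linear combinations of the objective and the constraint with positive coefficients in the original variables. They do not cover reformulations that add, remove or substitute variables.
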